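\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}

\title{The three tetrahedra of efficient weight vectors:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A weight vector is Pareto efficient for a pairwise comparison matrix if no other vector fits every comparison at least as well and some comparison better. \'Abele-Nagy, Boz\'oki and Sz\'adoczki showed that the efficient weight vectors of a $4\times4$ matrix form three tetrahedra spanned by the weight vectors of path spanning trees, and that a reindexing of the alternatives fixes the orientations of the three associated $4$-cycles. We give a short proof of this theorem, starting from the definitions. The reindexing, previously obtained from eight cases, amounts to putting the most inconsistent triad last. The geometry follows from one finite geometric series of matrices, which gives the vertices, their independence, the barycentric coordinates and the excluded orientations together. Matrices with consistent cycles are covered by the same argument.
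\end{abstract}

\noindent\textbf{Keywords}: Pairwise comparison matrix, Pareto efficiency, Hamiltonian cycle, Spanning tree, Triad, Barycentric coordinates

\medskip
\noindent\textbf{MSC2020}: 05C20, 15B48, 90B50, 91B06

\section{Introduction}
\label{sec:1}

In the Analytic Hierarchy Process \citep{Saaty1977} and related methods of multi-criteria decision making, preferences are collected in a pairwise comparison matrix (PCM), whose entry $a_{ij}$ estimates the ratio of the values of alternatives $i$ and $j$. Such estimates rarely agree with one another, so the ratios of a weight vector can only approximate them. A minimal demand on the approximation is Pareto efficiency: it should be impossible to reduce one error without increasing another. This leads to the problem of describing all efficient weight vectors.

\citet{Blanquero} attached a directed graph to a PCM and a weight vector, and proved that the vector is efficient exactly when the graph is strongly connected. A matrix proof was given by \citet{FJ2024}. By the theorem of \citet{Camion1959}, in its version for semicomplete digraphs \citep{BangJensenGutin}, the condition is equivalent to the presence of a Hamiltonian cycle.

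\citet{FJ2023} used this equivalence to write the efficient set of an $n\times n$ PCM as a union of at most $(n-1)!/2$ convex cones indexed by Hamiltonian cycles, and identified the extreme rays of each cone. The decomposition is the basis of their later work on bounds for weight ratios \citep{FJ2025} and on rank reversals \citep{FJ2026}.

\citet{Szadoczki2024} observed in examples that, for four alternatives, the normalized efficient vectors fill three tetrahedra whose vertices come from path spanning trees.

\citet[Proposition~2]{ABS2025} proved this observation, and showed in addition that after a suitable reindexing the three tetrahedra always belong to the directed cycles $(1,2,3,4,1)$, $(1,4,2,3,1)$ and $(1,3,4,2,1)$. Their theorem is the subject of the present paper.

The shortest earlier route to the full statement that we know of has three steps. The first is the Hamiltonian criterion, quoted from the two theorems above. The second is the analysis of a single cycle by \citet[Lemmas~6 and~7, Theorem~8]{FJ2023}. There, $n$ candidate vectors are checked to be feasible, the description of a polyhedral cone by its extreme rays shows that they generate the cone, and further arguments treat the cycles whose product of entries is equal to or greater than $1$. The third step is the reindexing, for which \citet[Proposition~1]{ABS2025} go through eight cases.

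We replace each of the last two steps by one identity. Equation~\eqref{eq:triad} yields the reindexing with no case distinction. Equation~\eqref{eq:series} yields everything that is needed about a single cycle, with no appeal to extreme rays or faces. No novelty is claimed for the first step, but it is proved in two paragraphs, so that the argument depends on no outside result.

Section~\ref{sec:2} fixes the notation and proves the Hamiltonian criterion. The two identities and the theorem are in Section~\ref{sec:3}, followed by a numerical example. Section~\ref{sec:4} gives a summary and an open question.

\section{Preliminaries}
\label{sec:2}

Throughout, $n\geq3$, and inequalities between vectors are meant entrywise.

\begin{definition}[Pairwise comparison matrix, weight vector]
A PCM is an $n\times n$ matrix $\bA=[a_{ij}]$ with $a_{ij}>0$ and $a_{ji}=1/a_{ij}$ for all $i,j$. A weight vector is a vector $\bw\in\mathbb{R}^n$ with positive entries. It is normalized if its entries sum to $1$.
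\end{definition}

\begin{definition}[Cycle product]
The product of a directed cycle $C=(i_1,\dots,i_k,i_1)$ on $k\geq2$ distinct alternatives is
\[
\pi(C)=a_{i_1i_2}a_{i_2i_3}\cdots a_{i_ki_1}.
\]
The cycle is consistent if $\pi(C)=1$. It is a directed triad if $k=3$, and it is Hamiltonian if $k=n$. The successor of $i$ on $C$ is denoted by $i^+$.
\end{definition}

Reversing a cycle replaces its product by the reciprocal.

\begin{definition}[Path weight vectors]
\label{def:path}
Let $C$ be a Hamiltonian cycle. Deleting the edge $\{j,j^+\}$ from $C$ leaves a path spanning tree. Its weight vector $\bw^{(j)}$ is the unique normalized weight vector that reproduces the comparisons on the path:
\[
w^{(j)}_i=a_{ii^+}\,w^{(j)}_{i^+}\qquad\text{for all } i\neq j.
\]
The convex hull of $\bw^{(1)},\dots,\bw^{(n)}$ is denoted by $\cT(C)$.
\end{definition}

In other words, $\bw^{(j)}$ is calculated from the incomplete PCM in which only the comparisons on the path are kept. By reciprocity, $\cT(C)$ does not depend on the orientation of $C$.

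\begin{definition}[Efficiency]
A weight vector $\bw$ is efficient for $\bA$ if there is no weight vector $\bw'$ such that
\begin{equation}
\label{eq:dom}
\left|a_{ij}-\frac{w'_i}{w'_j}\right|\leq\left|a_{ij}-\frac{w_i}{w_j}\right|\qquad\text{for all } i,j,
\end{equation}
with strict inequality for at least one pair.
\end{definition}

Only ratios occur in~\eqref{eq:dom}, so it suffices to describe the normalized efficient vectors.

\begin{definition}[Blanquero--Carrizosa--Conde (BCC) graph]
The BCC graph of $\bA$ and $\bw$ has vertices $1,\dots,n$, and it has an arc $i\to j$, $i\neq j$, exactly when $w_i\geq a_{ij}w_j$.
\end{definition}

Any two vertices are joined in at least one direction, and possibly in both.

The next criterion is known; it appears in this form in \citet[Theorem~1]{FJ2023}. The proof joins the standard arguments for the theorem of \citet{Blanquero} to the classical longest-cycle proof of Camion's theorem.

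\begin{theorem}[Hamiltonian criterion]
\label{thm:ham}
A weight vector is efficient if and only if its BCC graph contains a directed Hamiltonian cycle.
\end{theorem}

\begin{proof}
Suppose that the graph of $\bw$ contains a Hamiltonian cycle, and let $\bw'$ satisfy~\eqref{eq:dom}. For an arc $i\to j$, \eqref{eq:dom} gives $w'_i/w'_j-a_{ij}\leq w_i/w_j-a_{ij}$, that is, $w'_i/w_i\leq w'_j/w_j$. Going around the cycle, we see that all the quotients $w'_i/w_i$ are equal. Hence no inequality in~\eqref{eq:dom} is strict, and $\bw$ is efficient.

Conversely, let $\bw$ be efficient. Then \emph{some arc leaves every nonempty proper set of vertices}. Otherwise $w_i/w_j<a_{ij}$ and $w_j/w_i>a_{ji}$ for all $i$ inside and $j$ outside the set, and multiplying the weights inside by a factor slightly above $1$ reduces these errors and changes no others. In particular, an arc leaves every vertex, so the graph has a directed cycle. Let $C$ be a longest one, and suppose that it is not Hamiltonian. The set $S$ of vertices outside $C$ that receive an arc from $C$ is then nonempty and proper, so there is an arc $v\to u$ with $v\in S$ and $u\notin S$. If $c$ lies on $C$ and $c\to v$, then also $c^+\to v$, since otherwise the detour $c\to v\to c^+$ would lengthen $C$. Thus every vertex of $C$ sends an arc to $v$. If $u$ lies on $C$, then $v$ can be inserted just before $u$. If not, then $u$ receives no arc from $C$, so the detour $c\to v\to u\to c^+$ is available for any $c$ on $C$. Either way we obtain a longer cycle, a contradiction.
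\end{proof}

\section{Results}
\label{sec:3}

\citet{ABS2025} state their main result for matrices with no consistent $3$- or $4$-cycle, and discuss the remaining matrices in an appendix. This restriction is not needed here.

The six directed Hamiltonian cycles on four alternatives are
\[
C_1=(1,2,3,4,1),\qquad C_2=(1,4,2,3,1),\qquad C_3=(1,3,4,2,1)
\]
and their reverses. We first choose the indexing.

\begin{proposition}
\label{prop:index}
Index the alternatives of a $4\times4$ PCM so that $(2,3,4,2)$ has the smallest product among all directed triads. Then $\pi(C_m)\leq1$ for $m=1,2,3$.
\end{proposition}

\begin{proof}
Each $C_m$ has the form $(1,i,j,k,1)$, where $(i,j,k)$ is a cyclic shift of $(2,3,4)$. By reciprocity,
\begin{equation}
\label{eq:triad}
a_{1i}a_{ij}a_{jk}a_{k1}=\frac{a_{ij}a_{jk}a_{ki}}{a_{1k}a_{ki}a_{i1}}.
\end{equation}
The numerator is the smallest triad product, and the denominator is a triad product.
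\end{proof}

\citet{ABS2025} noticed in each of their eight cases that the suitable orders consist of one alternative followed by a directed triad. Proposition~\ref{prop:index} says which triad to take: the most inconsistent one, which also determines the inconsistency index of \citet{Koczkodaj1993}.

We turn to a single Hamiltonian cycle $C$. Let $\cW(C)$ be the set of normalized weight vectors whose BCC graph contains $C$. The content of the following lemma is due to \citet{FJ2023}, who also write the defining inequalities of $\cW(C)$ with the matrix $\bI-\bB$ used below. The matrix $\bP$ is the path matrix of \citet{FJ2025}. The point of the proof is that the product of these two matrices is a multiple of the identity. This is a finite form of the Neumann series familiar from the theory of M-matrices \citep[Chapter~6]{BermanPlemmons}.

\begin{lemma}
\label{lem:cycle}
Let $C$ be a directed Hamiltonian cycle of an $n\times n$ PCM, and let $\pi=\pi(C)$.
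\begin{enumerate}[label=(\roman*)]
\item If $\pi>1$, then $\cW(C)$ is empty.
\item If $\pi=1$, then $\cW(C)=\cT(C)$, and this set is a single point.
\item If $\pi<1$, then $\cW(C)=\cT(C)$, and this set is an $(n-1)$-dimensional simplex with vertices $\bw^{(1)},\dots,\bw^{(n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bB$ be obtained from $\bA$ by keeping the $n$ entries $a_{ii^+}$ and replacing all others by $0$. The BCC graph of $\bw$ contains $C$ exactly when $(\bI-\bB)\bw\geq\mathbf{0}$. Row $i$ of $\bB^k$ has one nonzero entry. It stands in the column reached from $i$ by $k$ steps along $C$, and equals the product of the entries of $\bA$ on these steps. Hence $\bB^n=\pi\bI$, all entries of $\bP=\bI+\bB+\dots+\bB^{n-1}$ are positive, and
\begin{equation}
\label{eq:series}
(\bI-\bB)\bP=(1-\pi)\bI=\bP(\bI-\bB).
\end{equation}

By the first equality, the $j$th column $\bp$ of $\bP$ satisfies $p_i=a_{ii^+}p_{i^+}$ for $i\neq j$, so it is a positive multiple of $\bw^{(j)}$. If $\pi\leq1$, the same equality gives $(\bI-\bB)\bp\geq\mathbf{0}$, and therefore $\cT(C)\subseteq\cW(C)$.

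By the second equality, every $\bw\in\cW(C)$ satisfies
\begin{equation}
\label{eq:slack}
(1-\pi)\bw=\bP\bs,\qquad\text{where }\bs=(\bI-\bB)\bw\geq\mathbf{0}.
\end{equation}
If $\pi>1$, this is impossible, as the left side is negative. If $\pi=1$, it forces $\bs=\mathbf{0}$, so $\bw=\bw^{(j)}$ for every $j$. If $\pi<1$, it expresses $\bw$ as a nonnegative combination of the $\bw^{(j)}$, and the coefficients sum to $1$ because all these vectors are normalized. In this last case $\bP$ is invertible by~\eqref{eq:series}, so the $\bw^{(j)}$ are linearly independent.
\end{proof}

The theorem of \citet{ABS2025} now follows.

\begin{proposition}[The three tetrahedra]
\label{prop:main}
The alternatives of any $4\times4$ PCM can be reindexed so that the following hold, where $\cT_m=\cT(C_m)$ is the convex hull of the weight vectors of the four path spanning trees contained in $C_m$.
\begin{enumerate}[label=(\alph*)]
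\item The set of normalized efficient weight vectors is $\cT_1\cup\cT_2\cup\cT_3$.
\item A normalized weight vector lies in $\cT_m$ if and only if its BCC graph contains $C_m$. In particular, the BCC graph of every efficient vector contains $(1,2,3,4,1)$, $(1,4,2,3,1)$ or $(1,3,4,2,1)$.
\item If $C_m$ is inconsistent, then $\cT_m$ is a nondegenerate tetrahedron, and the reverse of $C_m$ occurs in no BCC graph. If $C_m$ is consistent, then $\cT_m$ is a point.
\end{enumerate}
\end{proposition}

\begin{proof}
Index the alternatives as in Proposition~\ref{prop:index}, so that $\pi(C_m)\leq1$. By Lemma~\ref{lem:cycle}, $\cW(C_m)=\cT_m$, and this set has the shape stated in (c). For the reverse $C'_m$ of $C_m$, the same lemma gives $\cW(C'_m)=\emptyset$ if $\pi(C_m)<1$, and $\cW(C'_m)=\cT(C'_m)=\cT_m$ if $\pi(C_m)=1$. By Theorem~\ref{thm:ham}, the normalized efficient vectors form the union of these six sets.
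\end{proof}

The proof also supplies the coefficients of the convex combinations.

\begin{corollary}
\label{cor:bary}
Let $C$ be a Hamiltonian cycle with $\pi(C)<1$, and let $\sigma_j$ be the $j$th column sum of the matrix $\bP$ belonging to $C$. Every $\bw\in\cT(C)$ has the unique representation
\[
\bw=\sum_{j=1}^n\lambda_j\bw^{(j)},\qquad
\lambda_j=\frac{\sigma_j\,(w_j-a_{jj^+}w_{j^+})}{1-\pi(C)}.
\]
\end{corollary}

\begin{proof}
The $j$th column of $\bP$ is $\sigma_j\bw^{(j)}$, so this is~\eqref{eq:slack}. The representation is unique because $\bP$ is invertible.
\end{proof}

\begin{remark}
By Corollary~\ref{cor:bary}, the face opposite to $\bw^{(j)}$ lies on the plane $w_j=a_{jj^+}w_{j^+}$. Any two of $C_1,C_2,C_3$ share two undirected edges. Hence any two nondegenerate tetrahedra among $\cT_1,\cT_2,\cT_3$ have two pairs of coplanar faces, and each has an edge on the line where the two planes meet. This recovers \citet[Remark~4]{ABS2025}.
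\end{remark}

\begin{remark}
\label{rem:five}
Proposition~\ref{prop:index} has no literal analogue for $n=5$: the twelve undirected Hamiltonian cycles cannot be oriented once and for all so that every PCM can be reindexed to make all twelve products at most $1$.

Suppose that there were such a list of directed cycles. In the PCM with $a_{12}=1/2$, $a_{21}=2$ and all other entries $1$, every Hamiltonian cycle through the arc $2\to1$ has product $2$. So the list would omit all Hamiltonian cycles through some arc, and hence contain all those through the opposite arc. Now take the PCM with $a_{i,i+1}=a_{i,i+2}=2$, indices modulo $5$. The cycles $(1,2,3,5,4,1)$ and $(1,2,4,5,3,1)$ have products $8$ and $2$, and between them they use all four differences $\pm1,\pm2$. Shifting the indices shows that every arc lies on a Hamiltonian cycle with product greater than $1$. Thus no reindexing of this matrix fits the list.
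\end{remark}

\begin{example}
Consider the matrix of \citet[Example~3]{ABS2025},
\[
\bA=\begin{pmatrix}
1&1&5&7\\
1&1&2&8\\
1/5&1/2&1&1/3\\
1/7&1/8&3&1
\end{pmatrix}.
\]
The triads $(1,2,3,1)$, $(1,2,4,1)$, $(1,3,4,1)$ and $(2,3,4,2)$ have products $2/5$, $8/7$, $5/21$ and $1/12$. The last is the smallest of these numbers and their reciprocals, so no reindexing is needed. Indeed, $C_1$, $C_2$ and $C_3$ have products $2/21$, $7/20$ and $5/24$. For $C_1$,
\[
\bB=\begin{pmatrix}
0&1&0&0\\
0&0&2&0\\
0&0&0&1/3\\
1/7&0&0&0
\end{pmatrix},\qquad
\bP=\begin{pmatrix}
1&1&2&2/3\\
2/21&1&2&2/3\\
1/21&1/21&1&1/3\\
1/7&1/7&2/7&1
\end{pmatrix}.
\]
The normalized columns of $\bP$ are the vertices of $\cT_1$:
\[
\tfrac1{27}(21,2,1,3)^T,\quad
\tfrac1{46}(21,21,1,3)^T,\quad
\tfrac1{37}(14,14,7,2)^T,\quad
\tfrac1{8}(2,2,1,3)^T.
\]
For $\bw=\frac1{14}(7,4,1,2)^T$ we have $(\bI-\bB)\bw=\frac1{14}(3,2,\frac13,1)^T\geq\mathbf{0}$. So $\bw$ is efficient, and its barycentric coordinates in $\cT_1$ are $\frac1{266}(81,92,37,56)$.
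\end{example}

\section{Conclusion and further research}
\label{sec:4}

Beyond the Hamiltonian criterion, the description of the efficient weight vectors of a $4\times4$ PCM needs only two facts. The product of a $4$-cycle is a quotient of two triad products, which fixes the orientations. The matrix $\bB$ of a Hamiltonian cycle satisfies $\bB^n=\pi\bI$, which gives the tetrahedra and the coordinates within them.

Theorem~\ref{thm:ham} and Lemma~\ref{lem:cycle} hold for every $n\geq3$, and every cycle has an orientation with product at most $1$. They therefore show that the normalized efficient set is the union of the sets $\cT(C)$ over the $(n-1)!/2$ undirected Hamiltonian cycles, each set being a simplex or a point. This is the decomposition of \citet{FJ2023}, in the form suggested at the end of \citet{ABS2025}. The reindexing does not carry over in the same way, as Remark~\ref{rem:five} shows. It would be interesting to determine, for $n\geq5$, which systems of orientations of the Hamiltonian cycles arise from PCMs, and how many of them there are up to reindexing.

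\begin{thebibliography}{}

\bibitem[\'Abele-Nagy et~al., 2025]{ABS2025}
\'Abele-Nagy, K., Boz\'oki, S., and Sz\'adoczki, Zs. (2025).
\newblock Geometry of efficient weight vectors.
\newblock arXiv preprint, April 2025.

\bibitem[Bang-Jensen and Gutin, 2008]{BangJensenGutin}
Bang-Jensen, J. and Gutin, G. (2008).
\newblock {\em Digraphs: Theory, Algorithms and Applications}.
\newblock Springer, second edition.

\bibitem[Berman and Plemmons, 1994]{BermanPlemmons}
Berman, A. and Plemmons, R.~J. (1994).
\newblock {\em Nonnegative Matrices in the Mathematical Sciences}.
\newblock SIAM, Philadelphia.

\bibitem[Blanquero et~al., 2006]{Blanquero}
Blanquero, R., Carrizosa, E., and Conde, E. (2006).
\newblock Inferring efficient weights from pairwise comparison matrices.
\newblock {\em Mathematical Methods of Operations Research}, 64(2):271--284.

\bibitem[Camion, 1959]{Camion1959}
Camion, P. (1959).
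\newblock Chemins et circuits hamiltoniens des graphes complets.
\newblock {\em Comptes Rendus de l'Acad\'emie des Sciences de Paris}, 249:2151--2152.

\bibitem[Furtado and Johnson, 2023]{FJ2023}
Furtado, S. and Johnson, C.~R. (2023).
\newblock Cycle products and efficient vectors in reciprocal matrices.
\newblock arXiv:2312.10481. Statement numbers refer to the version of July 2024.

\bibitem[Furtado and Johnson, 2024]{FJ2024}
Furtado, S. and Johnson, C.~R. (2024).
\newblock Efficiency of any weighted geometric mean of the columns of a reciprocal matrix.
\newblock {\em Linear Algebra and its Applications}, 680:83--92.

\bibitem[Furtado and Johnson, 2025]{FJ2025}
Furtado, S. and Johnson, C.~R. (2025).
\newblock Exact bounds for efficient consistent matrices obtained from a reciprocal matrix.
\newblock arXiv:2510.12358.

\bibitem[Furtado and Johnson, 2026]{FJ2026}
Furtado, S. and Johnson, C.~R. (2026).
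\newblock Rank reversals in efficient vectors for pairwise comparisons.
\newblock arXiv:2611.13958.

\bibitem[Koczkodaj, 1993]{Koczkodaj1993}
Koczkodaj, W.~W. (1993).
\newblock A new definition of consistency of pairwise comparisons.
\newblock {\em Mathematical and Computer Modelling}, 18(7):79--84.

\bibitem[Saaty, 1977]{Saaty1977}
Saaty, T.~L. (1977).
\newblock A scaling method for priorities in hierarchical structures.
\newblock {\em Journal of Mathematical Psychology}, 15(3):234--281.

\bibitem[Sz\'adoczki and Boz\'oki, 2024]{Szadoczki2024}
Sz\'adoczki, Zs. and Boz\'oki, S. (2024).
\newblock Geometric interpretation of efficient weight vectors.
\newblock {\em Knowledge-Based Systems}, 303:112403.

\end{thebibliography}

\end{document}
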